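# How Many Calls to a Learner Does Group-Fair Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are often built by calling an ordinary learner many times on reweighted data. Alabi, Immorlica and Kalai showed that, for a constant number $K$ of groups, $\mathrm{poly}(1/\epsilon)$ calls suffice to minimize any Lipschitz function of the group error rates to within $\epsilon$. We prove that the best possible degree of this polynomial is $2-\Theta(1/K)$.

The main result is the lower bound. For each $K$ there is one fixed objective, concave and nondecreasing, on which every black-box reduction needs $\epsilon^{-2+O(1/K)}$ calls. This holds even if the learner is an exact empirical risk minimizer and the reduction may reweight individual examples, relabel them, and combine the answers in any way. We also give a polynomial-time reduction that makes $\epsilon^{-2+\Omega(1/K)}$ calls, polynomially fewer than the $\epsilon^{-2}$ given by boosting and calibration arguments.

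## 1. Introduction

A lender that wants to trade accuracy against fairness rarely writes a new training algorithm. It reruns the one it has, with different weights on the applicants, and combines the resulting models. Training is expensive, so the natural cost of this approach is the number of runs.

Suppose the lender wants to solve
$$\min_{c\in\bar{\mathcal C}} f\bigl(\mathrm{FNR}_1(c),\dots,\mathrm{FNR}_K(c),\mathrm{FPR}_1(c),\dots,\mathrm{FPR}_K(c)\bigr).\tag{1}$$
The arguments are the false negative and false positive rates on $K$ groups, and $f$ is Lipschitz but need not be convex. Group membership is known for training data but is unavailable when a decision is made. Alabi, Immorlica and Kalai (2018) solve (1) to within $\epsilon$, for constant $K$, with $O(\epsilon^{-2K-2}\log(1/\epsilon))$ calls to an agnostic learner for $\bar{\mathcal C}$.

Their reduction weights an applicant only by group and label, and it outputs a mixture of the learner's answers. The lender has more options. It can train on the applicants about whom earlier models disagree, and it can combine models by a vote or a lookup table. Its output can then achieve error rates that no mixture achieves, so geometric lower bounds for linear optimization no longer apply. Indeed, standard calibration arguments bring the number of calls down to $O(\epsilon^{-2})$ for every constant $K$. We show how much further one can go.

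**Corollary 8 (Informal version).** *For constant $K\ge3$, the number of calls needed to solve (1) to within $\epsilon$ lies, up to logarithmic factors, between*
$$\epsilon^{-2+\frac{32}{2K+15}}\qquad\text{and}\qquad\epsilon^{-2+\frac{4}{2K+1}}.$$

Thus the exponent is below 2 for every fixed number of groups, but no exponent below 2 works for all $K$.

**Hiding a classifier from an exact learner.** An exact learner must return the best classifier for each query. To hide a good classifier, the class must contain decoys that match it on almost every query, yet are useless even in combination. We index candidate classifiers by lattice points and form decoys by averaging candidates. On any linear query, an average is at least as good as its worst member. A new isolation lemma shows that averaging enough candidates erases nearly all of their useful information, whichever candidates are averaged.

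**Fewer than $\epsilon^{-2}$ calls.** Our reduction certifies a whole cap of linear objectives with $O(K)$ calls. It uses leverage scores to choose the cap, so that a failed test makes progress on the remaining caps as a whole.

**Convex objectives.** For convex $f$ and constant $K$, cutting-plane methods need only $\mathrm{polylog}(1/\epsilon)$ linear optimizations (Grötschel et al., 1988). The nearly quadratic cost therefore comes from non-convexity, which is the generality that Alabi et al. introduced.

**Organization.** Related work and notation come next. Section 4 gives the lower bound and Section 5 the faster reduction. Proofs are in the appendix.

## 2. Related Work

**Reductions for group objectives.** Narasimhan et al. (2015) and Agarwal et al. (2018) reduce convex performance measures and fairness constraints to weighted classification. Alabi et al. (2018) allow all Lipschitz objectives. Mixtures of a learner's answers form a polytope, and approximating a convex body in $\mathbb R^{2K}$ can take $\Theta(\epsilon^{-K+1/2})$ vertices (Dudley, 1974). If disjoint groups are visible to the classifier, they can be treated separately (Dwork et al., 2018).

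**Calibration and post-processing.** Weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009) and multiaccuracy (Hébert-Johnson et al., 2018) are achieved by a potential argument with $O(\epsilon^{-2})$ steps. Together with calibration, they give predictors that serve many objectives at once (Zhao et al., 2021; Gopalan et al., 2023). Globus-Harris et al. (2022) and Hu et al. (2023) post-process multicalibrated predictors to meet fairness constraints. Applied to the $2K$ group–label pairs, the potential argument solves (1) with $O(\epsilon^{-2})$ calls. We regard this as the previous best bound, and Section 5 builds on it. We merge cells as in boosting by branching programs (Mansour and McAllester, 2002).

**Oracle lower bounds.** Lower bounds for boosting (Freund, 1995; Alon et al., 2021) also use random hypotheses, but their learner may answer suboptimally. Lower bounds for convex minimization with a linear oracle (Lan, 2013; Grimmer and Liu, 2026) let the dimension grow with the number of calls. Exact learners are the oracle in lower bounds for online learning (Attias et al., 2025) and for the sample complexity of multicalibration (Okoroafor, 2026). We know of no published lower bound polynomial in $1/\epsilon$ for (1) with constant $K$ and unrestricted outputs.

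**Isolation.** The isolation lemma of Mulmuley et al. (1987) says that a random linear function usually has a unique maximizer. Lemma 4 bounds all ties that outnumber the points above them. Its last step adapts the injection in Ta-Shma's (2015) proof, using Minty's (1962) parametrization of a monotone map.

## 3. Mathematical Notation

Let $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$. The norm $\|\cdot\|$ is Euclidean, and "Lipschitz" means 1-Lipschitz.

The set $\mathcal X$ contains the features that classifiers may use. A training example also has a binary label and group memberships. A *type* is a pair (group, label). Put $d=2K-1$ and number the types $0,\dots,d$, so that types $0,\dots,K-1$ have label 1. Let $\mu_i$ be the distribution of $x$ given type $i$, and let $p_{\min}$ be the least probability of a type.

A randomized classifier is a function $h:\mathcal X\to[0,1]$ giving its probability of predicting 1. Its acceptance rates are $v_i(h)=\mathbb E_{\mu_i}h$. Its loss vector $\ell(h)$ has entries $1-v_i(h)$ for $i<K$ and $v_i(h)$ for $i\ge K$. These are the arguments in (1). The *excess* of $h$ is $f(\ell(h))-\inf_{\bar c}f(\ell(\bar c))$, where $\bar c$ ranges over mixtures of $\bar{\mathcal C}\subseteq\{0,1\}^{\mathcal X}$.

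An *agnostic learner* takes $\mathrm{poly}(1/\epsilon,1/\delta)$ examples from any distribution on $\mathcal X\times\{0,1\}$. With probability $1-\delta$, it returns a deterministic classifier whose error is at most $\epsilon$ above the best in $\bar{\mathcal C}$.

## 4. A Lower Bound for Group Objectives

**Definition 1 (Reduction).** A reduction is given $\mathcal X$, $f$, the type probabilities, an upper bound on $|\bar{\mathcal C}|$ if the class is finite, and $m$ training examples. It makes $T$ adaptive calls to a learner, on labeled samples of its choice, and may inspect the full truth table of each answer. It has no other access to $\bar{\mathcal C}$. It may use randomness and unlimited computation, and it may output any $h:\mathcal X\to[0,1]$. The number $m$ may depend on the size of the class and the learner's sample complexity, but not on $|\mathcal X|$.

**Definition 2 (Exact learner).** For finite $\mathcal X$, the exact learner takes any $q\in\mathbb R^{\mathcal X}$ and returns a maximizer of $q\cdot c$ over $c\in\bar{\mathcal C}$, breaking ties by a fixed order.

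Empirical risk minimization is the case in which $q(x)$ is the number of positive labels at $x$ minus the number of negative ones. So the exact learner is a proper agnostic learner.

The hard objective depends only on $K$. Let $\xi$ be uniform on $[1,2]^{K-1}\times[-5,-4]^K\subseteq\mathbb R^d$. For $\omega\in[1,2]^d$, put
$$B(\omega)=\frac14\,\mathbb E\Bigl(1+\frac{\xi\cdot\omega}{10K}\Bigr)^2,\qquad S(\omega,v)=\frac{v_0}{4}+\sum_{i=1}^d\frac{\omega_i\,\mathbb E[\xi_i]}{20K}\,v_i .$$
With $v$ the acceptance rates corresponding to the loss vector $\ell$, define
$$f_K(\ell)=\min_{\omega\in[1,2]^d}\bigl(B(\omega)-S(\omega,v)\bigr).\tag{2}$$
Each function in the minimum is affine in $\ell$, with positive coefficients that sum to less than 1. Hence $f_K$ is concave, nondecreasing and Lipschitz.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $K,T\ge2$. For every reduction making at most $T$ calls, there are a distribution with $K$ disjoint groups and equally likely types, and a finite class with an exact learner, on which the excess for $f_K$ is at least*
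$$\frac{T^{-1/2-8/(2K-1)}}{(K\log_2T)^{C}}$$
*with probability at least $2/3$.*

### 4.1 The hard instance

Let $r$ be the least positive integer with
$$r\ge48KT\cdot E,\qquad\text{where }E=12(1+\log_2r)(140d^2)^d.\tag{3}$$
Let $n$ be the least even integer with $n^d\ge10Tr$, and put
$$H=10Kn^2,\qquad\lambda=3\ln(HT),\qquad\rho=\frac1{400H\lambda\sqrt T},\qquad g=\frac{\rho}{6KH}.$$
Then $n\le T^{2/d}(K\log_2T)^{O(1)}$, and so
$$g\ge T^{-1/2-8/d}\big/(K\log_2T)^{O(1)}.\tag{4}$$

**Blocks.** Let $U=\{n,\dots,2n\}^d$ and $A=\{n,\dots,2n\}^{K-1}\times\{-5n,\dots,-4n\}^K$. For $a\in A$ and real $w\in[n,2n]^d$,
$$4n^2\le-a\cdot w\le H.\tag{5}$$
Give $a\in A$ independent coordinates, each with the Simpson weights $(1,4,2,4,\dots,2,4,1)/(3n)$. Simpson's rule is exact for quadratics, so $a/n$ has the same first and second moments as $\xi$.

The domain $\mathcal X$ is a disjoint union of blocks indexed by $(a,t)\in A\times[H]$, where block $(a,t)$ holds a fraction $\Pr[a]/H$ of the points. The blocks are public. We will let $|\mathcal X|\to\infty$ with all other parameters fixed.

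**Types.** Each point $x$ of block $(a,t)$ independently receives a hidden type $\tau(x)$, with probabilities
$$\pi_0=\frac{t-1/2}{2H},\qquad\pi_i=\frac{|a_i|}{20Kn}\quad(i\in[d]).$$
With the remaining probability it receives a dummy type $\bot$. The distribution $\mu_i$ is uniform on the points of type $i$.

For $w\in[n,2n]^d$, define payoffs $y_w(0)=1$, $y_w(i)=\mathrm{sign}(a_i)w_i/n$ and $y_w(\bot)=0$. The signs do not depend on $a$. The mean payoff in block $(a,t)$ is
$$M_w(a,t)=\frac{a\cdot w+t-1/2}{2H}.\tag{6}$$

**Candidates.** Given the types, each $w\in U$ defines a product distribution $Q_w$ on classifiers. In block $(a,t)$, a draw from $Q_w$:

- accepts every point if $a\cdot w+t\ge1$;
- accepts each point of type 0 with probability $\rho$, and no other point, if $a\cdot w+t=0$;
- accepts no point if $a\cdot w+t\le-1$.

A candidate is thus the best rule for $y_w$ that depends only on the block, plus a few hidden points of positive payoff.

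**Decoys.** For an $r$-element set $W\subseteq U$, the product distribution $Q_W$ picks a uniform $w\in W$ independently at each point and follows $Q_w$ there. In block $(a,t)$ it accepts $x$ with probability
$$\beta+\rho\alpha\,\mathbf 1[\tau(x)=0],\qquad\beta=\Pr_{w\in W}[a\cdot w>-t],\quad\alpha=\Pr_{w\in W}[a\cdot w=-t].\tag{7}$$

The *null class* consists of $R$ independent draws from $Q_W$ for every $W$, giving $J=R\binom{|U|}{r}$ decoys. We take $R>T$ large enough that
$$TJ^T\exp\bigl(-(R-T)(10T)^{-r}/r\bigr)\le1/10.\tag{8}$$
This is possible with $\log J=O(r\log(T|U|))$.

The class $\bar{\mathcal C}$ is the null class together with one classifier $c^*\sim Q_{w^*}$, where $w^*$ is uniform in $U$. The tie-breaking order puts $c^*$ last.

### 4.2 Why the decoys work

In (7), the signal $\rho\alpha$ about the type is masked by the background acceptance rate $\beta$, provided $\alpha\le\beta$. The first lemma says that this condition rarely fails, for every $W$.

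For $a\in A$, a *level* of $W$ is a nonempty set $L=\{w\in W:a\cdot w=j\}$. Call it *exposed* if $|L|>|\{w\in W:a\cdot w>j\}|$.

**Lemma 4 (Isolation).** *For every $r$-element $W\subseteq U$, the sizes of the exposed levels, summed over all $a\in A$, total at most $12(1+\log_2r)(100d^2n)^d$.*

It follows that even the best combination of $T$ decoys gains little.

**Lemma 5 (Decoys are uninformative).** *Fix $r$-element sets $W_1,\dots,W_s\subseteq U$ with $s\le T$. Draw a block $(a,t)$, a type $\tau$, and conditionally independent bits $b_1,\dots,b_s$ according to (7). For every rule $h(a,t,b)\in[0,1]$ and every real $w\in[n,2n]^d$,*
$$\mathbb E[h\,y_w(\tau)]\le B(w/n)+g/4.$$

We will see that $c^*$ achieves at least $B(w^*/n)+g$. Nevertheless, the learner is unlikely ever to return it.

**Lemma 6 (Decoys hide $c^*$).** *Run a reduction on $\bar{\mathcal C}$ and on the null class, with the same inputs and coins. With probability at least $7/10$, the two runs are identical.*

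These lemmas and Theorem 3 are proved in Section 7.1.

## 5. Group Learning with Fewer Calls

In this section $K\ge3$ is constant, the groups may overlap, and the learner may be approximate and improper.

Draw a uniform type $i$ and then $x\sim\mu_i$. Let $z\in\mathbb R^{2K}$ be the $i$th standard basis vector, so that $\mathbb E[hz]=v(h)/(2K)$. For now, assume that expectations can be computed exactly. The proof removes this assumption.

For a finite partition $P$ of $\mathcal X$, let $p(x)$ be the mean of $z$ on the cell containing $x$. Define
$$\mathrm{opt}(w)=\sup_{c\in\bar{\mathcal C}}\mathbb E[c\,w\cdot z],\qquad\mathrm{val}_P(w)=\mathbb E(w\cdot p)_+ .$$
Both functions are Lipschitz, and $\mathrm{val}_P(w)$ is achieved by accepting a union of cells. The goal is to find, for every unit vector $w$, a partition with $\mathrm{val}_P(w)\ge\mathrm{opt}(w)-O(\gamma)$. We use three operations.

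- **Learn.** For a query $q(x,z)\in[-2,2]$, $\mathrm{Learn}(q)$ returns $c_q$ with $\mathbb E[qc_q]\ge\sup_{c\in\bar{\mathcal C}}\mathbb E[qc]-\gamma$. This takes one call at accuracy $\gamma/2$, with labels equal to 1 with probability $1/2+q/4$.
- **Refine.** $\mathrm{Refine}(P,c)$ splits every cell by $c$. It then merges cells whose means lie in the same cube of a fixed grid, whose cubes have diameter $\gamma^4$. The number of cells stays $\mathrm{poly}(1/\gamma)$.
- **Leverage.** For a set $V$ of unit vectors, let $V_x=\{w\in V:|w\cdot p(x)|\le2\Delta\}$ and $\Sigma_x=\sum_{w\in V_x}ww^\top$. The leverage of $w$ is $\mathbb E\bigl[\mathbf 1[w\in V_x]\,w^\top\Sigma_x^\dagger w\bigr]$, where $\dagger$ denotes the pseudoinverse.

Write $\mathrm{clip}(s)$ for the point of $[-\Delta,\Delta]$ nearest to $s$.

**Algorithm 1 (CapSearch), with accuracy $\gamma$.**

1. Let $\Delta=\gamma^{2/(d+2)}$ and $P=\{\mathcal X\}$. Let $V$ be a $\Delta$-net of the unit sphere of $\mathbb R^{2K}$, of size $N=O(\Delta^{-d})$.
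2. For each $w\in V$, set $c=\mathrm{Learn}(w\cdot z)$, $o_w=\mathbb E[c\,w\cdot z]$ and $P=\mathrm{Refine}(P,c)$.
3. Repeat:
   - (a) Record $P$. Delete from $V$ every $w$ with $\mathrm{val}_P(w)\ge o_w+2\Delta$. If $V$ is empty, go to step 4.
   - (b) Choose $w\in V$ of least leverage.
   - (c) Call Learn on $q_w=w\cdot z-\mathrm{clip}(w\cdot p)$ and on the $4K$ queries $\pm\Delta(z_i-p_i)$.
   - (d) If some query has $\mathbb E[qc_q]>\mathbb E(\mathbb E[q\mid P])_++\gamma$, set $P=\mathrm{Refine}(P,c_q)$ for one such query. Otherwise delete $w$ from $V$.
4. Return the family $\mathcal H$ of classifiers that accept a union of cells of a recorded partition.

The algorithm does not use $f$, so one set of calls serves every objective. Each member of $\mathcal H$ is a branching program over the learner's answers, so it uses no attribute that those answers do not use.

**Theorem 7.** *Fix $K\ge3$. Given an agnostic learner and a Lipschitz $f$, Algorithm 1 can be used to find, with probability $1-\delta$, a classifier of excess at most $\epsilon$ using*
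$$O\bigl(\epsilon^{-2+4/(2K+1)}\log(1/\epsilon)\bigr)$$
*calls. It uses $\mathrm{poly}(1/\epsilon,1/\delta,1/p_{\min})$ examples, classifier evaluations, evaluations of $f$ and additional time.*

The proof is in Section 7.2. To combine the two theorems, let $e_K$ be the infimum of the exponents $e$ such that $O(\epsilon^{-e})$ calls achieve excess $\epsilon$ with probability $2/3$, uniformly over classes and Lipschitz objectives.

**Corollary 8.** *For $K\ge3$,*
$$2-\frac{32}{2K+15}\le e_K\le2-\frac4{2K+1}.$$
*With $K=\lceil\log_2(1/\epsilon)\rceil$ groups, $\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$ calls are necessary.*

*Proof.* The upper bound is Theorem 7. The lower bound follows from Theorem 3, since $(1/2+8/d)^{-1}=2-32/(d+16)$. For the last claim, $T\le\epsilon^{-2}$ implies $T^{8/d}=O(1)$ in Theorem 3. ∎

## 6. Conclusions

The number of calls in the classification reduction of Alabi et al. can be cut to $\epsilon^{-2+\Theta(1/K)}$ and no further, even for a fixed objective that never rewards additional errors.

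Two questions remain. First, our bounds give the order of $2-e_K$ but not its exact value, and they are far apart for small $K$. Second, the hard class grows with $T$. The lower bound therefore concerns call counts that do not depend on the class, such as those of Alabi et al. and Theorem 7. Classes of fixed VC dimension may allow fewer calls, as they do in boosting (Alon et al., 2021).

## 7. Appendix

### 7.1 Proof of Theorem 3

**Proof of Lemma 4.** Let $L$ be an exposed level for $a$, with $k<|L|$ points of $W$ above it. Let $s$ be the power of two with $s\le|L|<2s$. The interval $[k+|L|/4,\;k+3|L|/4]$ has length at least $s/2$ and lies in $(0,7s/2)$. It therefore contains some $\kappa\in\{s/2,s,\dots,3s\}$. Assign $(a,L)$ to one such pair $(s,\kappa)$.

There are at most $6(1+\log_2r)$ pairs. It suffices to show that the levels assigned to one pair have total size at most $2(100d^2n)^d$. Fix the pair. Each $a$ has at most one assigned level, because $k<\kappa<k+|L|$.

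Consider the polytope
$$\Pi=\Bigl\{\frac1\kappa\sum_{w\in W}\theta_ww\;:\;\theta\in[0,1]^W,\ \sum_w\theta_w=\kappa\Bigr\}\subseteq[n,2n]^d,$$
and let $F_a$ be its face that maximizes $a$. We first show that a large assigned level makes $F_a$ large.

Let bars denote averages over $L$. Given $u\in[-1,1]^L$, set $\theta_w=1$ above $L$, $\theta_w=0$ below $L$, and
$$\theta_w=\frac{\kappa-k}{|L|}+\frac{u_w-\bar u}{8}\qquad(w\in L).$$
These weights are feasible and give a point of $F_a$. We have $\sum_L(u_w-\bar u)w=\sum_Lu_w(w-\bar w)$ and $|L|/(8\kappa)\ge1/24$. Hence $F_a$ contains a translate of $Z/24$, where $Z$ is the symmetric convex set
$$Z=\Bigl\{\frac1{|L|}\sum_{w\in L}u_w(w-\bar w)\;:\;u\in[-1,1]^L\Bigr\}.$$

The set $Z$ is the unit ball of a norm $\|\cdot\|_Z$ on its span. The dual norm of a functional $\phi$ is $|L|^{-1}\sum_L|\phi(w-\bar w)|$. By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals $\phi_j$ have dual norm 1. Therefore
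$$\frac1{|L|}\sum_{w\in L}\|w-\bar w\|_Z\le\sum_j\frac1{|L|}\sum_{w\in L}|\phi_j(w-\bar w)|\le d.$$
By Markov's inequality, $(w-\bar w)/(2d)\in Z$ for at least half of the points $w\in L$. These $w$ are distinct lattice points. So $F_a$ contains a set $Y_a$ of at least $|L|/2$ points at mutual distance at least $1/(48d)$.

Finally, for $y\in F_a$ and $y'\in F_{a'}$, optimality gives $(a-a')\cdot(y-y')\ge0$. Thus
$$\|(a+y)-(a'+y')\|^2\ge\|a-a'\|^2+\|y-y'\|^2 .$$
The points $a+y$, over all assigned $a$ and all $y\in Y_a$, are therefore $1/(48d)$-separated. They lie in a cube of side $2n$. Divide it into $(100d^2n)^d$ cubes of side $1/(50d^2)$. Each contains at most one of the points, which proves the bound. ∎

**Proof of Lemma 5.** Fix a block and write $M=M_w(a,t)$. Let $\alpha_j,\beta_j$ be the parameters in (7) for $W_j$. Let $\nu$ be the law of $b$ given $\tau\ne0$, and let $\nu^*$ be its law given $\tau=0$. Then
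$$\mathbb E[h\,y_w(\tau)\mid a,t]=M\,\mathbb E_\nu h+\pi_0(\mathbb E_{\nu^*}h-\mathbb E_\nu h).\tag{9}$$

*Exposed coordinates.* Obtain $\nu'$ from $\nu^*$ by resetting the mean of $b_j$ to $\beta_j$ whenever $\alpha_j>\beta_j$. The total variation distance between $\nu^*$ and $\nu'$ is at most
$$\mathrm{tv}(a,t)=\rho\sum_{j:\,\alpha_j>\beta_j}\alpha_j .$$
Each $a$ has probability at most $(4/(3n))^d$. By Lemma 4 and (3),
$$\mathbb E_{a,t}\,\mathrm{tv}(a,t)\le\frac{\rho TE}{rH}\le\frac g8.\tag{10}$$

*The other coordinates.* These satisfy $\alpha_j\le\min(\beta_j,1-\beta_j)$. So the likelihood ratio $\Lambda=d\nu'/d\nu$ is a product of at most $T$ independent factors $1+X_j$, with $|X_j|\le\rho$ and $\mathbb E_\nu X_j=0$.

Each $\ln(1+X_j)$ lies in $[-2\rho,2\rho]$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, its mean is at least $-\rho^2$ under $\nu$ and at most $\rho^2$ under $\nu'$. Put $\zeta=1/(32H)$, and note that $T\rho^2\le\zeta/4$. Hoeffding's inequality gives
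$$\begin{aligned}\mathbb E_\nu(|\Lambda-1|-\zeta)_+&\le\nu'(\ln\Lambda>\zeta/2)+\nu(\ln\Lambda<-\zeta/2)\\&\le2\exp\Bigl(-\frac{\zeta^2}{128T\rho^2}\Bigr)\le2e^{-\lambda^2}\le\frac g8.\end{aligned}\tag{11}$$
The last step uses $e^{\lambda^2}\ge(HT)^{26}$ and $1/g=2400KH^2\lambda\sqrt T$.

For real $M$ and $e$, we have $(M+e)_+\le M_++\mathbf 1[M>0]\,e+(|e|-|M|)_+$. Apply this with $e=\pi_0(\Lambda-1)$, which has mean zero under $\nu$. By (11), expression (9) is at most
$$\mathbb E_\nu\bigl(M+\pi_0(\Lambda-1)\bigr)_++\mathrm{tv}(a,t)\le M_++(\zeta-|M|)_++\frac g8+\mathrm{tv}(a,t).\tag{12}$$

*Summing over blocks.* Fix $a$. Let $Y=H+a\cdot w$, which lies in $[0,H]$ by (5), and let $\sigma$ be the distance from $Y$ to the nearest integer. Summing an arithmetic progression gives
$$\sum_{t=1}^H(a\cdot w+t-\tfrac12)_+=\frac{Y^2-\sigma^2}{2}.\tag{13}$$
Also $2H(\zeta-|M|)_+=(\frac1{16}-|a\cdot w+t-\frac12|)_+$. This is at most $1/16$, and it is nonzero for at most one $t$. If it is nonzero, then $\sigma\ge7/16$ and so $\sigma^2/2\ge1/16$. Hence
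$$\frac1H\sum_{t=1}^H\bigl(M_++(\zeta-|M|)_+\bigr)\le\frac{Y^2}{4H^2}.$$
Because the first two moments of $a/n$ match those of $\xi$, the mean of the right side over $a$ is exactly $B(w/n)$. Averaging (12) and using (10) proves the lemma. ∎

**Proof of Lemma 6.** Condition on the types, the training examples and the reduction's coins. The decoys and $c^*$ are then independent.

Fix a query $q$. Among the finitely many values $q\cdot c$ with $c\in\{0,1\}^{\mathcal X}$, let $\theta(q)$ be the largest $\theta$ such that at least $r$ vectors $w\in U$ satisfy
$$Q_w(q\cdot c\ge\theta)\ge\frac1{10T}.$$
The smallest value qualifies, so $\theta(q)$ exists. Let $W(q)=\{w_1,\dots,w_r\}$ consist of $r$ such vectors. By maximality, fewer than $r$ vectors satisfy $Q_w(q\cdot c>\theta(q))\ge1/(10T)$. Therefore
$$\Pr[q\cdot c^*>\theta(q)]\le\frac r{|U|}+\frac1{10T}\le\frac1{5T}.\tag{14}$$

We next show that a decoy has some chance of reaching $\theta(q)$. Draw $c_j\sim Q_{w_j}$ independently. Draw an independent uniform shift $k(x)\in\mathbb Z_r$ for every point, and put $b_j(x)=c_{j+k(x)}(x)$, with indices modulo $r$. Each $b_j$ has law $Q_{W(q)}$, and $\sum_jb_j=\sum_jc_j$.

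With probability at least $(10T)^{-r}$, every $c_j$ has $q\cdot c_j\ge\theta(q)$. In that case some $b_j$ does too. By a union bound over $j$,
$$Q_{W(q)}\bigl(q\cdot b\ge\theta(q)\bigr)\ge(10T)^{-r}/r.\tag{15}$$

To handle adaptivity, regard the reduction as a function from histories to queries or outputs, extended arbitrarily to impossible histories. Fix a sequence of fewer than $T$ decoy indices. Let $q$ be the query made after those decoys are supplied as answers. Conditioned on them, at least $R-T$ of the decoys for $W(q)$ are still independent draws. By (15), all of these fall short of $\theta(q)$ with probability at most $\exp(-(R-T)(10T)^{-r}/r)$.

There are at most $TJ^T$ sequences. So by (8), with probability at least $9/10$, every query $q$ of the null run has a decoy of value at least $\theta(q)$.

The null run is independent of $c^*$. By (14), with probability at least $4/5$, all of its queries have $q\cdot c^*\le\theta(q)$. When both events hold, adding $c^*$ changes no answer, because $c^*$ loses ties. ∎

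**Proof of Theorem 3.** Below, $o(1)$ denotes a quantity that tends to zero in probability as $|\mathcal X|\to\infty$, with $K,T,J,m$ fixed.

The fraction of points of type $i$ converges to $1/4$ for $i=0$, and to $\mathbb E|\xi_i|/(20K)$ for $i\in[d]$. Hence, uniformly over all $h$ and all $w\in[n,2n]^d$,
$$S(w/n,v(h))=\frac1{|\mathcal X|}\sum_xh(x)\,y_w(\tau(x))+o(1).\tag{16}$$

*The planted classifier.* Since $w^*$ is integral, (13) holds with $\sigma=0$. The blocks that $c^*$ accepts entirely therefore contribute $B(w^*/n)$ to the expectation of the average in (16).

By (5), each $a$ has exactly one block with $a\cdot w^*+t=0$. In that block $\pi_0\ge(4n^2-\frac12)/(2H)\ge1/(6K)$. These blocks contribute at least $\rho/(6KH)=g$. The law of large numbers now gives
$$f_K(\ell(c^*))\le-g+o(1).\tag{17}$$

*The output of the null run.* Fix the reduction's coins. For each possible list of $m$ examples and each sequence of at most $T$ decoy indices, consider the output $h$ produced when those examples and decoys are supplied. There are only polynomially many such choices as a function of $|\mathcal X|$.

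For a fixed choice, $h$ depends only on the truth tables of the chosen decoys. Given these tables, the types are independent. The law of $\tau(x)$ depends only on the block of $x$ and on the vector $b(x)$ of the decoys' values at $x$, with repeated indices omitted.

By Hoeffding's inequality, $|\mathcal X|^{-1}\sum_xh(x)\mathbf 1[\tau(x)=i]$ is within $|\mathcal X|^{-1/4}$ of its conditional mean, except with probability $2e^{-2\sqrt{|\mathcal X|}}$. A union bound covers all types and all choices, including the one that actually occurs. So, uniformly in $w$, the actual output satisfies
$$S(w/n,v(h))\le\frac1{|\mathcal X|}\sum_x\bigl(\mathbb E[y_w(\tau(x))\mid b(x)]\bigr)_++o(1),$$
where the conditional expectation is computed with the index sequence held fixed.

For each of the finitely many index sequences, the empirical frequencies of the patterns $(a,t,b)$ converge to their probabilities. Apply Lemma 5 to the rule that accepts when the conditional payoff is positive. It bounds the right side by $B(w/n)+g/4+o(1)$, uniformly in $w$. Thus
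$$f_K(\ell(h))\ge-g/4-o(1).\tag{18}$$

By Lemma 6, the run on $\bar{\mathcal C}$ has the same output with probability at least $7/10$. For large enough $\mathcal X$, (17) and (18) therefore give excess at least $g/2$ with probability greater than $2/3$. By averaging, some fixed choice of the types and the class has this property. Bound (4) completes the proof. ∎

### 7.2 Proof of Theorem 7

Hidden constants in this section depend on $K$, and $\gamma$ is taken sufficiently small.

**Lemma 9.** *When Algorithm 1 stops, every unit vector $w'$ has a recorded partition $P$ with $\mathrm{val}_P(w')\ge\mathrm{opt}(w')-O(\gamma)$.*

*Proof.* Write $w'=w+e$, with $w$ in the net and $\|e\|\le\Delta$. Let $P$ be the partition at the time $w$ was deleted.

If $w$ was deleted in step (a), then $\mathrm{val}_P(w')\ge o_w+\Delta\ge\mathrm{opt}(w')-\gamma$.

If it was deleted in step (d), then every $c\in\bar{\mathcal C}$ and every query $q$ of that round satisfy $\mathbb E[qc]\le\mathbb E(\mathbb E[q\mid P])_++2\gamma$. Put
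$$s=w\cdot p-\mathrm{clip}(w\cdot p),\qquad s'=\mathrm{clip}(w\cdot p)+e\cdot p.$$
Then $w'\cdot z=q_w+s'+e\cdot(z-p)$ and $\mathbb E[q_w\mid P]=s$. The other queries have conditional mean zero, and $\|e\|_1\le\sqrt{2K}\Delta$. Hence
$$\mathbb E[c\,w'\cdot z]\le\mathbb E\,s_++2\gamma+\mathbb E\,s'_++2\sqrt{2K}\,\gamma .$$
Since $|e\cdot p|\le\Delta$, the numbers $s$ and $s'$ never have opposite signs. So $s_++s'_+=(w'\cdot p)_+$, which gives the claim. ∎

**Lemma 10.** *Algorithm 1 makes $O(\gamma^{-2d/(d+2)}\log(1/\gamma))$ calls.*

*Proof.* Step 2 makes $N$ calls, and at most $N$ rounds delete a vector in step (d). It remains to count the rounds that refine.

Consider only the first $\gamma^{-2}$ refinements. The bound below is smaller than this, so the limit is never reached. Each merge moves $p$ by at most $\gamma^4$ pointwise.

In a round that refines, let $P'$ be the partition after splitting and before merging. Let $p'$ be its mean function and $\eta=p'-p$. Then $\mathbb E[\eta\mid P]=0$, so the split increases $\mathbb E\|p\|^2$ by $\mathbb E\|\eta\|^2$.

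Call the round *long* if $\mathbb E\|\eta\|^2\ge\gamma^2/(2\Delta^2)$, and *short* otherwise. We have $\mathbb E\|p\|^2\le1$, and all merges together reduce it by at most $2\gamma^2$. So there are $O(\Delta^2/\gamma^2)$ long rounds.

*A short round makes progress on $V$.* The classifier $c_q$ is constant on the cells of $P'$, so
$$\mathbb E(\mathbb E[q\mid P'])_+>\mathbb E(\mathbb E[q\mid P])_++\gamma.$$
For $q=\pm\Delta(z_i-p_i)$, this gives $\mathbb E|\eta_i|>\gamma/\Delta$, and the round is long. In a short round, therefore, $q=q_w$. With $s$ as in Lemma 9,
$$\gamma<\mathbb E\bigl[(s+w\cdot\eta)_+-s_+-\mathbf 1[s>0]\,w\cdot\eta\bigr].$$
The integrand is at most $|w\cdot\eta|$. It vanishes when $\|\eta\|\le\Delta$ and $w\notin V_x$.

Points with $\|\eta\|>\Delta$ contribute at most $\mathbb E\|\eta\|^2/\Delta<\gamma^2/(2\Delta^3)\le\gamma/2$. Here $\Delta^3\ge\gamma$ because $d\ge5$. Writing $I=\mathbf 1[\|\eta\|\le\Delta]$, we obtain
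$$\mathbb E\bigl[I\,\mathbf 1[w\in V_x]\,|w\cdot\eta|\bigr]\ge\gamma/2 .$$

The leverages sum to $\mathbb E\,\mathrm{rank}(\Sigma_x)\le2K$, so the chosen $w$ has leverage at most $2K/|V|$. For $w\in V_x$ we have $(w\cdot\eta)^2\le(w^\top\Sigma_x^\dagger w)(\eta^\top\Sigma_x\eta)$. Cauchy–Schwarz now gives
$$\mathbb E\bigl[I\,\eta^\top\Sigma_x\eta\bigr]\ge\frac{\gamma^2|V|}{8K}.\tag{19}$$

*The potential.* Let $\psi(t)=(t+3\Delta)^2/(12\Delta)$ for $|t|\le3\Delta$, and $\psi(t)=t_+$ elsewhere. This function is convex, differentiable and Lipschitz, with $t_+\le\psi(t)\le t_++\Delta$. Just after step (a), define
$$\Psi=\sum_{u\in V}\bigl(o_u+4\Delta-\mathbb E\,\psi(u\cdot p)\bigr).$$

Each term is at least $\Delta$, because $u$ survived step (a). Each term is also at most $5\Delta$. Indeed, $\mathrm{val}_P(u)\ge o_u$ held after the split for $u$ in step 2, splits cannot reduce $\mathrm{val}_P(u)$, and all merges reduce it by at most $\gamma^2\le\Delta$. Thus $|V|\Delta\le\Psi\le5|V|\Delta$.

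By Jensen's inequality, a split increases no term. A merge increases each term by at most $\gamma^4$, and every deleted term was positive at the previous measurement. So any round multiplies $\Psi$ by at most $1+\gamma^4/\Delta$. The product of these factors over all refinements is $O(1)$.

At most $N$ short rounds are followed by a deletion in step (a). Consider any other short round. When $I=1$ and $u\in V_x$, the function $\psi$ is quadratic between $u\cdot p$ and $u\cdot p'$. Elsewhere it still lies above its tangent at $u\cdot p$. The linear terms have mean zero, so by (19) the split reduces $\Psi$ by at least
$$\frac{\mathbb E[I\,\eta^\top\Sigma_x\eta]}{12\Delta}\ge\frac{\gamma^2|V|}{96K\Delta}\ge\frac{\gamma^2}{480K\Delta^2}\,\Psi .$$
While $V$ is nonempty, $\Delta\le\Psi\le5N\Delta$. So there are $O((\Delta^2/\gamma^2)\log N)$ such rounds.

Each round makes $4K+1$ calls, and $\Delta^{-d}=\Delta^2/\gamma^2=\gamma^{-2d/(d+2)}$. The bound follows. ∎

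**Proof of Theorem 7.** Take $\gamma$ to be a small constant times $\epsilon$. Draw $m$ independent points from each $\mu_i$ by rejection sampling, and run Algorithm 1 on the empirical distributions, where expectations are exact. Let $T$ be the bound of Lemma 10, and abort if it is exceeded. Run each call with failure probability $\delta/(4T)$. A call needs $m_0=\mathrm{poly}(1/\epsilon,1/\delta)$ examples, independently of $m$.

Write $\hat v$ for empirical acceptance rates. Fix in advance a mixture $\bar c$ of $\bar{\mathcal C}$ whose objective is within $\gamma$ of the infimum. By Lemma 9 and the separating hyperplane theorem, $\hat v(\bar c)$ is within $O(\gamma)$ of the convex hull of $\hat v(\mathcal H)$.

We now use the main theorem of Alabi et al. (2018). It states that, in constant dimension, a Lipschitz function of the loss vector can be minimized to within $\gamma$ over mixtures of a family, using $\mathrm{poly}(1/\gamma)$ time, loss evaluations and linear optimizations over that family. Linear optimization of empirical rates over $\mathcal H$ is exact and needs no learner: try each recorded partition and decide cell by cell. We obtain a mixture $h$ of $\mathcal H$ whose empirical objective exceeds that of $\bar c$ by at most $O(\gamma)$.

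It remains to pass from empirical to true rates, which we do by sample compression (Littlestone and Warmuth, 1986). Fix the learner's internal coins. Every member of $\mathcal H$ is determined by the indices of the at most $Tm_0$ sample points given to the learner, together with $\mathrm{poly}(1/\epsilon,1/\delta)$ further bits. These bits specify the labels, the merges and the accepted cells.

For each fixed description, the remaining sample points are independent of the classifier described, so Hoeffding's inequality applies to them. The logarithm of the number of descriptions is $\mathrm{poly}(1/\epsilon,1/\delta)\log m$. Hence some $m=\mathrm{poly}(1/\epsilon,1/\delta)$ gives $\|\hat v-v\|\le\gamma$ on all of $\mathcal H$ and on $\bar c$, with probability $1-\delta/2$. The same bound then holds for mixtures of $\mathcal H$.

So $h$ has excess $O(\gamma)\le\epsilon$. Since $2d/(d+2)=2-4/(2K+1)$, Lemma 10 gives the stated number of calls. ∎
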